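# Calibrated Probabilistic Forecasting Is Easy on the Line and Hard in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic forecast is usually expected to pass several checks at once. We ask when a polynomial-time forecaster can do so on arbitrary data that may react to its forecasts. For a bounded real outcome, we give a deterministic polynomial-time forecaster that achieves probability integral transform (PIT), marginal, threshold, quantile and moment calibration, together with no regret in CRPS, all at rate $O(1/\sqrt T)$. For a pair of outcomes, consider PIT calibration of the first, PIT calibration of the second, and marginal calibration of the pair. Any two of these can be achieved efficiently. All three can be achieved efficiently, at any polynomial rate, if and only if PPAD ⊆ FP. We classify all such combinations in every fixed dimension. In particular, tractable half-space oracles cannot be combined in general unless PPAD ⊆ FP, which answers a question of Marx, Kuleshov and Ermon.

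## 1 Introduction

Suppose that a forecaster publishes a joint distribution for tomorrow's wind generation and electricity demand. An auditor may check that the stated quantiles of each variable have the right coverage. The auditor may also check that calm days with high demand occur as often as predicted. These are the standard requirements of probabilistic and marginal calibration (Gneiting et al., 2007). Neither conditions on the value of the forecast, so they are among the weakest requirements in use.

Marx, Kuleshov and Ermon (2025), henceforth MKE, showed that a deterministic forecaster can pass any finite collection of continuous calibration checks on every data sequence. Their forecaster solves a nonconvex half-space problem in each round. For combinations of checks they use a gradient method, ORCA, which is not guaranteed to find a solution. They leave open whether efficient oracles for two checks can be turned into an efficient oracle for both. This leads to our question: *which calibration guarantees can an efficient forecaster give simultaneously?*

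The known obstruction, due to Hazan and Kakade (2012), uses a growing number of classes and checks that condition on the whole forecast. It does not apply to the auditor above. We show that this auditor is nevertheless intractable to satisfy, while a much more demanding auditor of one real outcome can be satisfied in polynomial time.

Our contributions are as follows.

1. We give a polynomial-time half-space oracle for a class of payoffs on $[0,1]$ that is closed under combination. It covers the combination used in the recalibration experiments of MKE (Theorem 4.3).
2. In every fixed dimension, we determine which combinations of PIT and marginal calibration are tractable (Theorem 5.1). For the others, if PPAD is subexponentially hard, the best efficient rate is $(\log T)^{-\Theta(1)}$, although $O(1/\sqrt T)$ is attainable (Corollary 5.2).
3. We show that no-regret recalibration for general proper scores is PPAD-hard even for one real outcome (Theorem 5.3).

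All proofs are in Appendix A.

## 2 Problem Setting

**Online Learning.** We use the protocol of MKE with $\mathcal Y=[0,1]^d$ for fixed $d$. In round $t$, Forecaster sees features $x_t$ and announces a distribution $p_t$. Nature sees $p_t$ and then chooses $y_t\in\mathcal Y$. A guarantee for a deterministic forecaster in this protocol is the same as a guarantee on every fixed sequence.

**Efficiency.** A forecast is a finite list of rational atoms and masses. Real inputs are read by comparing them with rational numbers. A forecaster is *efficient* if round $t$ takes time polynomial in $t$. The inclusion PPAD ⊆ FP would mean that Nash equilibria of two-player games can be found in polynomial time, and is widely believed to be false.

**Calibration.** A *calibration payoff* $\pi(x,p,y)$ takes values in a Hilbert space and has mean zero when $y\sim p$. A *regret payoff* is real-valued and has nonpositive mean when $y\sim p$. Let $\pi$ be a finite direct sum of such payoffs, with $\|\pi\|^2\le B$. Let $\theta_T$ be the average of the first $T$ payoffs, with each regret coordinate replaced by its positive part, and let $\theta_0=0$. The *error* at time $T$ is $\|\theta_T\|$.

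**Half-Space Oracles.** The *test* in round $t$ is $\psi_t(p,y)=\langle\theta_{t-1},\pi(x_t,p,y)\rangle$. An oracle with accuracy $\varepsilon$ finds $p$ such that $\sup_y\psi_t(p,y)\le\varepsilon$. The following is Blackwell's (1956) argument, as used by MKE.

**Proposition 2.1.** *If $\sup_y\psi_t(p_t,y)\le\varepsilon_t$ in each round, then*
$$\|\theta_T\|^2\le \frac BT+\frac2{T^2}\sum_{t\le T}(t-1)\varepsilon_t .$$

## 3 Payoffs in the Forecasting Game

Let $d=1$ and let $F$ be the CDF of $p$. The PIT of $y$ is a variable $U$ that is uniform on $[F(y-),F(y)]$. If $y\sim p$, then $U$ is uniform on $[0,1]$. Our payoffs use only the law of $U$ given $p$ and $y$, so they involve no randomness (Czado et al., 2009). Function-valued payoffs carry the $L^2$ norm on the unit cube.

**PIT Calibration.** The payoff is $\alpha\mapsto\Pr(U\le\alpha)-\alpha$. This is the quantile calibration of MKE, with all levels $\alpha$ included.

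**Marginal Calibration.** The payoff is $z\mapsto\mathbf 1\{y\le z\}-F(z)$.

**Threshold and Conditional Quantile Calibration.** The payoffs are
$$(z,s)\mapsto\mathbf 1\{s\le F(z)\}\big(\mathbf 1\{y\le z\}-F(z)\big),\qquad (z,\alpha)\mapsto\mathbf 1\{\alpha\le F(z)\}\big(\Pr(U\le\alpha)-\alpha\big).$$
The first checks each probability $F(z)$ given its value, and the second checks each quantile given its value. They are integrated forms of the notions in Gneiting and Resin (2023).

**Moments and Decisions.** Fix Lipschitz statistics $\varphi:[0,1]\to[-1,1]^r$ and put $m(p)=\mathbb E_p\varphi$. The payoff is $c(x,m(p))\otimes(w(y)-\mathbb E_pw)$. Here $w$ is Lipschitz, $c$ is bounded and Lipschitz in $m$, and $\varphi,w,c$ are efficiently computable. This covers moment matching, and decision calibration for a fixed number of actions chosen by a smoothed best response.

**Regret.** For an expert forecast $q$ contained in $x$, the payoff is $\ell(p,y)-\ell(q,y)$. The loss is either the CRPS, $\int_0^1(F(z)-\mathbf 1\{y\le z\})^2dz$, or the squared error $\|m(p)-\varphi(y)\|_2^2$.

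Any of these payoffs may be multiplied by a group indicator contained in $x$.

**A Common Structure.** The resulting tests satisfy two conditions. Lipschitz constants refer to the maximum norm.

**Condition 1 (Fairness).** $\mathbb E_{y\sim p}\psi(p,y)\le0$ for every $p$.

**Condition 2 (Locality).** With $m=m(p)$,
$$\psi(p,y)=\mathbb E\,g(y,U,m)+\int_0^y a(z,F(z),m)\,dz+\int_y^1 b(z,F(z),m)\,dz. \tag{1}$$
For some $L\ge1$, the functions $g,a,b$ are measurable and bounded by $L$. The functions $g$ and $\varphi$ are $L$-Lipschitz, and $a,b$ are $L$-Lipschitz in their last two arguments.

An *evaluation* returns an approximate value of $\varphi$ or $g$, or of the integral of $a$ or $b$ over an interval of $z$ with the other arguments fixed.

**Lemma 3.1.** *For any fixed direct sum of the payoffs above, the tests $\psi_t$ satisfy Conditions 1 and 2 with $L$ independent of $t$. An evaluation to accuracy $\eta$ takes time $\mathrm{poly}(t,1/\eta)$.*

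## 4 Winning the Game on the Line in Polynomial Time

### 4.1 An Existence Result Without Smoothing

The existence theorem of MKE requires payoffs that are Wasserstein-continuous in $p$. The PIT payoff is not, since moving an atom across $y$ can change $U$ from 0 to 1. Atoms also cannot be avoided: against atomless forecasts, Nature can always play the median.

We handle this by splitting the mass of each small cell between its two endpoints. This is a local version of the two-point forecast that MKE use for quantile calibration alone. Write $g[u,u']$ for the mean of $g$ on $[u,u']$, with $g[u,u]=g(u)$.

**Lemma 4.1 (Splitting).** *If $g$ is continuous on $[u,u']$, then some $f\in[u,u']$ satisfies*
$$\max\{g[u,f],\ g(f),\ g[f,u']\}\le g[u,u'].$$

The three terms correspond to outcomes at the left endpoint, inside the cell, and at the right endpoint. Thus Nature gains nothing by choosing a position within a cell.

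Call $p$ an *$n$-lattice forecast* if its atoms and its masses are multiples of $1/n$.

**Proposition 4.2.** *Under Conditions 1 and 2, for every $n$ some $n$-lattice forecast has $\sup_{y\in[0,1]}\psi(p,y)=O(L^2/n)$.*

### 4.2 The Algorithm

There are exponentially many lattice forecasts. However, once $m$ and the total integral of $b$ are guessed, the constraints $\psi(p,y)\le\varepsilon$ can be checked from left to right. The check needs only the current value of $F$ and $r+2$ running sums. Finding a forecast therefore becomes a reachability problem in a graph of polynomial size.

**Theorem 4.3.** *Under Conditions 1 and 2, for $0<\varepsilon\le1$, a forecast with $\sup_y\psi(p,y)\le\varepsilon$ can be found deterministically with $(2L/\varepsilon)^{O(r+1)}$ operations and evaluations, each to accuracy $(\varepsilon/2L)^{O(1)}$.*

*Consequently, for any fixed direct sum of the payoffs in Section 3, an efficient deterministic forecaster has error at most $\sqrt{(B+2)/T}$ for every $T$ and every data sequence.*

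The recalibration experiments of MKE combine PIT calibration, two moments, and regret in CRPS and squared error. This combination has $r=1$.

## 5 When Calibration Guarantees Cannot Be Combined

### 5.1 A Dichotomy in Every Dimension

Fix $S\subseteq\{1,\dots,d\}$ and a family $\mathcal A$ of nonempty sets of coordinates, closed under taking nonempty subsets. Let $\pi_{S,\mathcal A}$ be the direct sum of the PIT payoffs of the coordinates in $S$ and the marginal payoffs
$$z\mapsto\mathbf 1\{y_A\le z\}-\Pr\nolimits_{Y\sim p}(Y_A\le z),\qquad z\in[0,1]^A,\quad A\in\mathcal A .$$
The two-element members of $\mathcal A$ form a graph on the coordinates. Call $(S,\mathcal A)$ *linked* if two distinct coordinates of $S$ lie in the same connected component.

**Theorem 5.1.** *For every $(S,\mathcal A)$, some deterministic forecaster has error $O(1/\sqrt T)$ for $\pi_{S,\mathcal A}$.*

1. *It can be made efficient if $(S,\mathcal A)$ is not linked, or if PPAD ⊆ FP.*
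2. *If $(S,\mathcal A)$ is linked and an efficient deterministic forecaster has error $O(T^{-c})$ for some $c>0$, then PPAD ⊆ FP. An efficient randomized forecaster with this expected error would give randomized polynomial-time algorithms for PPAD.*

The three requirements in the abstract form a linked instance with $d=2$. Dropping any one of them gives an instance that is not linked.

**Corollary 5.2.** *In the linked case, an efficient deterministic forecaster achieves error $O((\log T)^{-1/(2d+2)})$. Suppose that, for some $\gamma>0$, the PPAD-complete problem Pure-Circuit cannot be solved on $n$ nodes in time $2^{O(n^\gamma)}$. Then there is a constant $C$ such that no efficient deterministic forecaster achieves error $O((\log T)^{-C})$.*

### 5.2 No-Regret Recalibration

MKE allow regret in any bounded continuous proper score. This generality is intractable even on the line, and the restriction to fixed $r$ in Theorem 4.3 is needed.

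**Theorem 5.3.** *Let $d=1$. An instance of size $n$ consists of piecewise linear statistics $\varphi$ and a constant expert forecast $q$, with description length and slopes at most $n$. Suppose that a deterministic forecaster takes time $\mathrm{poly}(n,t)$ per round, and keeps the PIT error, the marginal error and the regret in $\|m(p)-\varphi(y)\|_2^2$ below $\mathrm{poly}(n)\,T^{-c}$ for some fixed $c>0$. Then PPAD ⊆ FP.*

Here the two calibration payoffs have a joint polynomial-time oracle by Theorem 4.3. The regret payoff has the trivial oracle $p=q$. By Proposition 2.1, their direct sum has no polynomial-time oracle unless PPAD ⊆ FP.

### 5.3 The Source of Hardness

Both lower bounds come from a problem about two orderings of one set. Take $N$ *sites*, two linear orders on them, numbers $h_s$, and continuous functions $g_1,g_2$ on $[0,1]$. Given a probability vector $\nu$ on the sites, lay out the masses along $[0,1]$ in order $j$. Let $I_j(s)$ be the closed interval that site $s$ occupies.

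We call $\nu$ *$\eta$-balanced* if some number $v$ satisfies, for all $s$,
$$\min_{I_1(s)}g_1+\min_{I_2(s)}g_2+h_s\le v+\eta, \tag{2}$$
$$\int_{I_1(s)}g_1+\int_{I_2(s)}g_2+\nu_sh_s\ge\nu_sv-\eta. \tag{3}$$
These are weakened equilibrium conditions. They use a minimum in (2) because the forecaster controls how mass is arranged near each site.

**Proposition 5.4.** *From a Pure-Circuit instance with $n$ nodes, one can construct such data in polynomial time with $N=O(n)$ and the following properties, where $Q=1000N$. The $g_j$ are piecewise linear and $Q^{18}$-Lipschitz, and $|g_j|,|h_s|\le Q^5$. Every $Q^{-13}$-balanced vector can be decoded in polynomial time into a solution of the instance.*

In the first order, the edges entering a node compete with it for a fixed amount of mass, which implements NOR. In the second order, a node must cover a costly range of quantiles before its outgoing edges can carry mass, which implements thresholds.

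## 6 Related Work

Deterministic calibration through fixed points goes back to Vovk et al. (2005) and Kakade and Foster (2008). Foster and Hart (2021) contrast it with randomized calibration through minimax arguments. Our use of a best-responding Nature follows Hazan and Kakade (2012). Their result concerns calibration conditional on a high-dimensional forecast, whereas Theorem 5.1 concerns one fixed, unconditional payoff in the plane. Anagnostides et al. (2026) prove PPAD-hardness for the different problem of performative stability.

For real outcomes, Deshpande et al. (2023) combine calibration with CRPS regret using binary calibration subroutines. Ding et al. (2025) give a lightweight method that calibrates finitely many quantile levels with no regret in quantile loss. Theorem 4.3 provides one deterministic oracle for all the checks of Section 3 together.

When the forecast is a random draw hidden from Nature, broad classes of checks can be combined (Noarov et al., 2025; Farina and Perdomo, 2026; Hu et al., 2026). Those guarantees do not cover outcomes that react to the published forecast, and our lower bounds do not apply to that protocol.

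Rounding an equilibrium and then finding it by dynamic programming is the method of Kearns et al. (2001) for games on trees. Our hardness proof starts from Deligkas et al. (2022). Its competition for capacity under priorities resembles the fractional stability problems of Kintali et al. (2013).

## 7 Conclusion

For one real outcome, the checks of Section 3 can all be enforced together in polynomial time. For several outcomes, PIT and marginal calibration become intractable exactly when marginal checks connect two PIT-calibrated coordinates. The compatibility of calibration guarantees established by MKE therefore does not extend to efficient algorithms, unless PPAD ⊆ FP.

**Limitations.** Our polynomial has high degree, and we make no claim of practical speed. The conditional notions in Section 3 are measured in integrated form. Both hardness theorems use marginal calibration. We do not settle whether coordinatewise PIT calibration can be efficiently combined with regret alone, for example in the energy score.

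## Appendix A: Proofs

We use one standard fact about the simplex. Let $w(\nu)$ be a continuous vector field on it, and let $\nu'$ be the Euclidean projection of $\nu+w(\nu)$ onto it. The projection inequality $\langle\nu+w-\nu',e_i-\nu'\rangle\le0$ gives
$$\max_iw_i(\nu)-\langle\nu,w(\nu)\rangle\le(\sqrt2+\|w(\nu)\|_2)\,\|\nu'-\nu\|_2. \tag{4}$$
By Brouwer's theorem, the left side vanishes for some $\nu$.

### A.1 Proofs for Sections 2 and 3

**Proof of Proposition 2.1.** For real $s,z$ we have $((s+z)^+)^2\le(s^++z)^2$. Hence
$$\|t\theta_t\|^2\le\|(t-1)\theta_{t-1}+\pi(x_t,p_t,y_t)\|^2\le\|(t-1)\theta_{t-1}\|^2+2(t-1)\varepsilon_t+B.$$
Sum over $t$. ∎

**Proof of Lemma 3.1.** Fairness holds because the regret coordinates of $\theta=\theta_{t-1}$ are nonnegative. The form (1) is preserved by sums, and $\theta$ is pointwise bounded, so we can treat each payoff separately. Below, $u$ denotes the second argument of $g,a,b$, and unlisted terms are zero.

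- *PIT.* Take $g=\int_u^1\theta-\int_0^1\alpha\theta(\alpha)\,d\alpha$.
- *Marginal, threshold and moment payoffs.* Take $a=-u\Theta$ and $b=(1-u)\Theta$. The function $\Theta$ is, respectively, $\theta(z)$, $\int_0^u\theta(z,s)\,ds$, and $-\sum_{i,l}\theta_{il}\,c_i(x,m)w_l'(z)$.
- *Conditional quantiles.* The set of $\alpha$ with $U\le\alpha\le F(z)$ is null for $z<y$, and equals $[U,F(z)]$ for $z\ge y$. With $\Theta(z,u)=\int_0^u\theta(z,\alpha)\,d\alpha$, take
$$g=-\int_y^1\Theta(z,u)\,dz,\qquad a=-\int_0^u\alpha\theta(z,\alpha)\,d\alpha,\qquad b=a+\Theta .$$
- *CRPS.* If the expert has CDF $G$, take $a=\theta\,(u^2-G(z)^2)$ and $b=\theta\,((1-u)^2-(1-G(z))^2)$.
- *Squared error.* The test is already a Lipschitz function of $(y,m)$.

The PIT interval of each past outcome is found exactly by comparing that outcome with the atoms of its forecast. The evaluated quantities otherwise depend on past outcomes in a Lipschitz way, so binary search gives enough precision. Integrals involving the monotone function $G$ are approximated by Riemann sums. ∎

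### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Let $\mu=g[u,u']$. If $g(u)\le\mu$, take $f=u$. If $g(u')\le\mu$, take $f=u'$. Otherwise, the function $\int_u^f(g-\mu)$ of $f$ is positive just after $u$ and negative just before $u'$. Let $f$ be its first zero in $(u,u')$. Then $g(f)\le\mu$ and $g[u,f]=g[f,u']=\mu$. ∎

For $0=f_0\le f_1\le\dots\le f_n\le f_{n+1}=1$, let $p_f$ be the distribution whose CDF is $f_i$ on $[(i-1)/n,i/n)$. Its PIT is uniform on $[f_i,f_{i+1}]$ at $y=i/n$, and equals $f_i$ inside the $i$th cell.

**Proof of Proposition 4.2.** Let $c_i$ be the midpoint of the $i$th cell, and let $p^\nu=\sum_i\nu_i\delta_{c_i}$. Put $X_i=\nu_1+\dots+\nu_i$. The PIT of $c_i$ is uniform on $[X_{i-1},X_i]$, so $w_i(\nu)=\psi(p^\nu,c_i)$ is continuous in $\nu$. By (4) and fairness, some $\nu$ has $w_i(\nu)\le0$ for all $i$.

Apply Lemma 4.1 to $g(c_i,\cdot,m(p^\nu))$ on $[X_{i-1},X_i]$ to obtain $f_i$. The forecast $p_f$ arises from $p^\nu$ by moving the mass at each midpoint to the endpoints of its cell. This changes $F$ by at most $1/n$ in $L^1$, and changes $m$ by at most $L/n$.

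For $y$ inside cell $i$, the PIT is $f_i$. Thus (1) and the lemma give $\psi(p_f,y)\le w_i(\nu)+O(L^2/n)$.

For $y=i/n$, the PIT is a mixture of the uniform laws on $[f_i,X_i]$ and $[X_i,f_{i+1}]$. Hence
$$\psi(p_f,y)\le\max\{w_i(\nu),w_{i+1}(\nu)\}+O(L^2/n),$$
with only one term present when $i\in\{0,n\}$.

Finally, round each $f_i$ down to a multiple of $1/n$. This moves $F$ and the endpoints of every PIT interval by at most $1/n$, and so changes $\psi$ by $O(L^2/n)$. ∎

**Proof of Theorem 4.3.** Let $n=\lceil CL^2/\varepsilon\rceil$ for a large absolute constant $C$. Enumerate all guesses $\hat m\in[-1,1]^r\cap n^{-1}\mathbb Z^r$ and $\beta\in n^{-2}\mathbb Z$ with $|\beta|\le L+1$.

For each cell $i$ and each $f\in\{0,1/n,\dots,1\}$, tabulate multiples of $n^{-2}$ that are within $n^{-2}$ of
$$\int_{(i-1)/n}^{i/n}a(z,f,\hat m)\,dz,\qquad\int_{(i-1)/n}^{i/n}b(z,f,\hat m)\,dz,\qquad f\cdot\big(\varphi(\tfrac in)-\varphi(\tfrac{i-1}n)\big).$$
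For a lattice forecast $p_f$, let $A_i,B_i,M_i$ be the sums of the corresponding entries over the first $i$ cells. Put $\hat g_i=g(i/n,\cdot,\hat m)$. Accept $f$ if the following hold, where the terms involving $\varphi(1)$ and $\hat g_i$ are computed to within $1/n$:
$$B_n=\beta,\qquad\|\varphi(1)-M_n-\hat m\|_\infty\le3/n, \tag{5}$$
$$\begin{aligned}\hat g_i[f_i,f_{i+1}]+A_i+\beta-B_i&\le\varepsilon/2\qquad(0\le i\le n),\\ \hat g_i(f_{i+1})+A_i+\beta-B_i&\le\varepsilon/2\qquad(0\le i<n).\end{aligned} \tag{6}$$

Since $m(p)=\varphi(1)-\int\varphi'F$, every lattice forecast satisfies (5) for some guess. Conversely, (5) implies $\|m(p_f)-\hat m\|_\infty=O(1/n)$. In that case, the left sides of (6) equal $\psi(p_f,y)$ up to $O(L/n)$, for $y=i/n$ and for $y\in(i/n,(i+1)/n)$ respectively. Thus the forecast of Proposition 4.2 is accepted, and every accepted forecast has $\sup_y\psi\le\varepsilon$.

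Form a layered graph whose $i$th layer consists of the possible states $(f_i,A_i,B_i,M_i)$. Each layer has $(Ln)^{O(r+1)}$ states. A choice of $f_{i+1}\ge f_i$ determines the next state. Conditions (6) restrict single transitions, and (5) restricts the last layer. Graph search therefore finds an accepted forecast within the stated bound.

The last claim follows from Lemma 3.1 and Proposition 2.1 with $\varepsilon_t=1/t$. ∎

### A.3 Proof of Proposition 5.4

A Pure-Circuit instance is a set of nodes, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied.

- A NOR gate has two inputs. Its output must be 1 if both are 0, and must be 0 if either is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

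**An Intermediate Network.** Consider a directed graph on nodes $1,\dots,K$ whose edges have thresholds $\tau_e\in\{2,4\}$. We seek $\xi\in[0,\infty)^K$ such that, for each $k$:

- **(N1)** if $\xi_i\ge\tau_e+1$ for some edge $e=(i\to k)$, then $\xi_k\le1$;
- **(N2)** if $\xi_i\le\tau_e-1$ for every edge $e=(i\to k)$, then $\xi_k\ge5$.

Read $\xi_k\le1$ as 0, read $\xi_k\ge5$ as 1, and read other values as $\bot$. Two edges of threshold 2 into a node implement NOR, and one such edge implements negation.

For PURIFY with input $i$, join $i$ to two new nodes by edges of thresholds 2 and 4, and negate these nodes to obtain the outputs. A Boolean input is copied to both outputs. If $\xi_i\ge3$, the first output is 1, and if $\xi_i\le3$, the second is 0. It therefore suffices to find $\xi$.

**Sites and Orders.** The sites are the nodes, the edges, *fillers* $f_{j,k}$ for $j\in\{1,2\}$ and $k\le K$, a *guard*, and a *sink* $\sigma$. All sites but the last two are called *inner*. Each order begins with blocks $1,\dots,K$.

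- In order 1, block $k$ lists the edges into $k$, then node $k$, then $f_{1,k}$.
- In order 2, block $k$ lists node $k$, its outgoing edges of threshold 4, its outgoing edges of threshold 2, and then $f_{2,k}$.

Each order ends with the remaining fillers, the guard, and the sink. Let $d_j(s)=K-k+1$ if $s$ is in block $k$ of order $j$, and let $d_j(s)=0$ if it is in no block of that order.

**Payoffs.** Set
$$P_4=Q,\quad P_2=Q^2,\quad M=Q^3,\quad H=Q^4,\quad\omega=Q^{-7},\quad\eta=Q^{-13},$$
$$W_1=6\omega,\qquad W_2=10N\omega,\qquad c_k=(k-1)W_2 .$$
The ramp $\rho_c(u)=\min\{1,(c-u)^+/\eta\}$ equals 1 up to $c-\eta$ and 0 from $c$ on. Define
$$R_j=\sum_{k=1}^K\rho_{kW_j},\qquad D=\sum_{k=1}^K\sum_{\tau\in\{2,4\}}P_\tau\,(\rho_{c_k+\tau\omega}-\rho_{c_k}),$$
$$g_1=HR_1-100(1-\rho_{1/4}),\qquad g_2=HR_2-D.$$
The guard has $h_s=50$ and the sink has $h_s=100$. An inner site has
$$h_s=\mu_s-H\,(d_1(s)+d_2(s)),$$
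where $\mu_s=1$ for edges of threshold 4, $\mu_s=2Q$ for edges of threshold 2, and $\mu_s=M$ for nodes and fillers.

The size and Lipschitz bounds in the proposition are immediate. We also have
$$g_1\ge-100,\qquad g_2\ge0,\qquad0\le D\le P_2+P_4,\qquad H\!\int R_j\le HK^2W_2\le1,$$
and $R_1,R_2,D$ vanish on $[1/8,1]$.

Let $\nu$ be $\eta$-balanced with value $v$. We show that $\xi_k=\nu_k/\omega$ satisfies (N1) and (N2).

**Step 1: The value is nearly zero.** Condition (2) at the sink gives $v\ge-\eta$. Summing (3) over all sites gives
$$v\le2-75+(50+50\nu_\sigma)+N\eta\le50\nu_\sigma-22.$$
Hence $v\le28$ and $\nu_\sigma\ge1/3$.

If the guard's interval lay in $[0,1/4-\eta]$, then (2) would give $50\le v+\eta$, which is false. So the sink's interval, which is the same in both orders, lies in $[1/4-\eta,1]$. Now (3) at the sink gives $\nu_\sigma v\le101\eta$, and so $v\le303\eta$.

Consequently, at every site the left side of (2) is less than 1, and the left side of (3) is at least $-2\eta$.

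**Step 2: Blocks do not end early.** Every inner site has $h_s\le-H/2$. Summing (3) over the inner sites shows that their total mass is at most $6/H<1/8$. They come first in both orders, so $g_1=HR_1$ on their intervals.

Call an inner site $s$ *clear in order $j$* if it is in no block of that order, or if it is in block $k$ and $I_j(s)\subseteq[0,kW_j-\eta]$. In either case $R_j\ge d_j(s)$ on $I_j(s)$. Step 1 therefore implies:

> **(★)** An inner site with $\mu_s-\max_{I_2(s)}D\ge1$ is not clear in both orders.

Nodes and fillers always satisfy this hypothesis. Let $C_{j,k}$ be the mass of the first $k$ blocks of order $j$. The filler $f_{j,k}$ ends block $k$ of order $j$ and is clear in the other order. Hence
$$C_{j,k}>kW_j-\eta. \tag{7}$$

**Step 3: Blocks do not end late.** For $s$ in block $k$ of order $j$, let $o_j(s)$ be the length of $I_j(s)\cap[kW_j,1]$. For an inner site in no block of order $j$, put $o_j(s)=0$ and $k=K+1$.

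By (7), $I_j(s)$ starts after $(k-1)W_j-\eta$. Therefore $\int_{I_j(s)}(R_j-d_j(s))\le\eta-o_j(s)$. Substituting in (3), every inner site satisfies
$$H\,o_1(s)+H\,o_2(s)+\int_{I_2(s)}D\le\mu_s\nu_s+3H\eta. \tag{8}$$
We claim that
$$C_{j,k}\le kW_j+\omega/10. \tag{9}$$
This holds for $k=0$. If it holds for $k-1$, then $o=(C_{j,k}-kW_j)^+$ is the sum of $o_j(s)$ over block $k$. By (7), that block has mass at most $2W_2+o$. Summing (8) over the block gives $Ho\le M(2W_2+o)+3NH\eta$. Thus $(1-1/Q)\,o\le\omega/50+3N\eta$, which proves (9).

By (7) and (9) in order 1, every node and edge has mass at most $7\omega$. Since $W_2=10N\omega$, (9) in order 2 then shows that all nodes and edges are clear in order 2.

**Step 4: (N1) holds.** Let $e=(i\to k)$ and $\xi_i\ge\tau_e+1$. Then $I_2(e)\subseteq[c_i+\tau_e\omega,\ iW_2-\eta]$. On this interval, $D=0$ if $\tau_e=4$, and $D\le Q$ if $\tau_e=2$. By (★), $e$ is not clear in order 1, so $I_1(e)$ ends after $kW_1-\eta$. Node $k$ comes later in the same block. By (9), $\nu_k\le\omega/10+\eta\le\omega$.

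**Step 5: (N2) holds.** Fix a node $i$, and let $X_\tau$ be the total mass of its outgoing edges of threshold $\tau$. We claim that
$$\xi_i\le\tau-1\quad\Longrightarrow\quad X_\tau\le\omega/(10N). \tag{10}$$
We prove this first for $\tau=4$ and then for $\tau=2$.

In order 2, these edges occupy an interval of length $X_\tau$ that starts in $[c_i-\eta,\ c_i+(\tau-0.8)\omega]$. This follows from (7) and (9), together with the case $\tau=4$ of (10) when $\tau=2$. We have $D\ge P_\tau$ on $[c_i,\ c_i+\tau\omega-\eta]$. The two intervals overlap in length at least
$$\min\{X_\tau,\omega/2\}-\eta\ \ge\ X_\tau/(14N)-\eta,$$
because $X_\tau\le7N\omega$. Let $\mu$ be the common value of $\mu_s$ on these edges. Summing (8) over them gives
$$P_\tau\big(X_\tau/(14N)-\eta\big)\le\mu X_\tau+3NH\eta .$$
Since $P_\tau/(14N)\ge2\mu\ge2$, we obtain $X_\tau\le4NH\eta\le\omega/(10N)$. This proves (10).

Under the hypothesis of (N2), the edges into $k$ therefore have total mass at most $\omega/10$. By (9), $I_1(k)$ starts no later than $(k-1)W_1+\omega/5$. By (★), it ends after $kW_1-\eta$. Hence $\nu_k\ge5\omega$. ∎

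### A.4 Proof of Theorem 5.1 and Corollary 5.2

Each test for $\pi_{S,\mathcal A}$ has the form
$$\psi(p,y)=\sum_{j\in S}\Big(\mathbb E g_j(U_j)-\int_0^1 g_j\Big)+h(y)-\mathbb E_ph,\qquad h(y)=\sum_{A\in\mathcal A}h_A(y_A).$$
Here $U_j$ is the PIT of coordinate $j$, $g_j(u)=\int_u^1\theta_j$, and $h_A(y_A)=\int_{z\ge y_A}\theta_A(z)\,dz$. These functions have $O(1)$ bounds and Lipschitz constants. For the upper bounds, Proposition 2.1 shows that it suffices to achieve $\sup_y\psi=O(1/n)$ with $n=t$.

**The Unlinked Case.** The test is a sum over connected components. We may therefore treat each component separately and output the product of the forecasts.

In a component, let $j$ be its coordinate in $S$. If there is none, take any coordinate and set $g_j=0$. Let $h^*(y_j)$ be the maximum of the component's part of $h$ over a grid of mesh $1/n$ in its other coordinates. The one-dimensional test formed from $g_j$ and $h^*$ is fair and local, with $r=0$ and $L=O(1)$. Solve it to accuracy $1/n$ by Theorem 4.3.

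Extend each atom by a grid point that attains $h^*$ to within $1/n$. Within the component, we then have $\mathbb E_ph\ge\mathbb E_ph^*-1/n$ and $h(y)\le h^*(y_j)+O(1/n)$. Hence $\sup_y\psi=O(1/n)$.

**The General Upper Bound.** Let $\nu$ be a distribution on the $n^d$ cells of mesh $1/n$. Let $X_{j,l}$ be the mass of the cells whose $j$th index is at most $l$. For the cell $i=(i_1,\dots,i_d)$ with center $c_i$, put
$$w_i(\nu)=\sum_{j\in S}g_j[X_{j,i_j-1},X_{j,i_j}]+h(c_i).$$
Choose $\nu$ so that the left side of (4) is $O(1/n)$.

Apply Lemma 4.1 to each $g_j$ on each $[X_{j,l-1},X_{j,l}]$. Searching $n+1$ equally spaced points finds a split $f$ that is valid up to $O(1/n)$. To define $p$, draw a cell center from $\nu$. For each $j\in S$, move coordinate $j$ to the left end of its cell $l$ with probability $(f-X_{j,l-1})/(X_{j,l}-X_{j,l-1})$, and otherwise to the right end. Let $p$ be the resulting law.

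As in Proposition 4.2, applied to each coordinate, every $y$ lies in a closed cell $i$ for which
$$\psi(p,y)\le w_i(\nu)-\langle\nu,w(\nu)\rangle+O(1/n)=O(1/n).$$
This proves existence.

For computation, replace $h(c_i)$ by rational approximations and the $g_j$ by rational piecewise linear ones, at a cost of $O(1/n)$. Finding a point that is moved by at most $\varepsilon$ by a polynomial-time computable Lipschitz self-map of the simplex is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). By (4), finding $\nu$ is such a problem, of size $\mathrm{poly}(n)$. This proves part 1.

**Hardness.** Relabel the coordinates so that $1,k\in S$ with $k\ge2$, and $\{l,l+1\}\in\mathcal A$ for $l<k$. Take the data of Proposition 5.4, and let $\mathrm{rank}_j(s)$ be the position of $s$ in order $j$. Place site $s$ at the point $z^s$ given by
$$z^s_1=\frac{\mathrm{rank}_1(s)}{N+1},\qquad z^s_l=\frac{\mathrm{rank}_2(s)}{N+1}\quad(l\ge2).$$
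Let $\Lambda(u)=(1-2(N+1)|u|)^+$ and $\beta_{s,l}(y)=\Lambda(y_l-z_l^s)\,\Lambda(y_{l+1}-z_{l+1}^s)$. Define
$$h=\sum_sh_s\beta_{s,1}-7Q^5\sum_{l<k}\Big(1-\sum_s\beta_{s,l}\Big),\qquad w(p,y)=\mathbb Eg_1(U_1)+\mathbb Eg_2(U_k)+h(y).$$

Let $V_s$ be the box on which $|y_l-z^s_l|<1/(2N+2)$ for all $l\le k$. The boxes have disjoint projections on each of these coordinates. We have $h(z^s)=h_s$, and $h\le h_s$ on $V_s$. Outside all boxes, $\sum_s\beta_{s,l}=0$ for some $l$, so $h\le-6Q^5$ and $w\le-4Q^5$ there.

The quantity $\mathbb Eg(U)-\int g$ is the inner product of the PIT payoff with $-g'$. Likewise, $\beta_{s,l}(y)-\mathbb E_p\beta_{s,l}$ is the inner product of the marginal payoff for $\{l,l+1\}$ with $\partial_l\partial_{l+1}\beta_{s,l}$, since both factors of $\beta_{s,l}$ vanish at 1. Thus there is a fixed $\theta^*$ with $\|\theta^*\|\le Q^{O(1)}$ such that
$$w(p,y)-\mathbb E_{Y\sim p}w(p,Y)=\langle\theta^*,\pi_{S,\mathcal A}(p,y)\rangle. \tag{11}$$

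Let Nature maximize $w(p_t,\cdot)$ over the points $z^s$ and the atoms of $p_t$. This takes polynomial time. Let $\delta=Q^{-C}$ for a large constant $C$. Call a quantity *negligible* if its absolute value is at most $Q^{O(1)}\delta$, with an exponent independent of $C$.

After $T=\mathrm{poly}(N)$ rounds, the error is at most $\delta/\|\theta^*\|$. By (11), in some round the forecast $p$ and Nature's maximum $v$ satisfy $v-\mathbb E_pw\le\delta$. Moreover, $w\le v$ holds $p$-almost surely, and $|v|\le3Q^5$. So the mass outside the boxes is at most $\delta$.

Set $\nu_s=p(V_s)$, and add the outside mass to any one site. The quantile intervals of the projections of $V_s$ on coordinates $1$ and $k$ then agree with $I_1(s)$ and $I_2(s)$ up to negligible errors. The two PITs of $z^s$ lie in these quantile intervals. Hence $w(p,z^s)\le v$ gives (2) up to a negligible error.

Next, $\mathbb E_p[(w-v)\mathbf 1_{V_s}]\ge-\delta$. For any interval $J$, the expectation of $g(U_l)\mathbf 1\{Y_l\in J\}$ under $Y\sim p$ is the integral of $g$ over the quantile interval of $J$. When $J$ is a projection of $V_s$, the events $\{Y_l\in J\}$ and $\{Y\in V_s\}$ differ only outside the boxes. Together with $h\le h_s$ on $V_s$, this gives (3) up to a negligible error.

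For large $C$, the vector $\nu$ is thus $Q^{-13}$-balanced. Decoding the forecast of every round solves the Pure-Circuit instance. For a randomized forecaster, Markov's inequality gives success with probability at least $1/2$ after increasing $T$ by a constant factor. This proves Theorem 5.1. ∎

**Proof of Corollary 5.2.** In the general upper bound, each $w_i$ is $O(1)$-Lipschitz in the $\ell_1$ norm. It therefore suffices to search the vectors $\nu$ whose entries are multiples of $n^{-d-1}$. There are $\exp(O(n^d\log n))$ of them, which is polynomial in $t$ for $n=\lceil(\log(t+1))^{1/(d+1)}\rceil$. Proposition 2.1 gives the stated rate.

The hardness reduction needs only error $N^{-C_0}$, for a constant $C_0$. A rate of $O((\log T)^{-C})$ reaches this error at $T=\exp(O(N^{C_0/C}))$. Taking $C>C_0/\gamma$ contradicts the assumption. ∎

### A.5 Proof of Theorem 5.3

We lay the two orders side by side on the line, and use the regret payoff to force equal mass on the two copies of each site.

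Take the data of Proposition 5.4. For $j\in\{1,2\}$, put
$$z^{s,j}=\frac{\mathrm{rank}_j(s)+(j-1)N}{2N+1},$$
and let $V_{s,j}$ be the open interval of radius $1/(8N+4)$ around this point.

Let $\varphi_s$ equal $1$ on $V_{s,1}$, $-1$ on $V_{s,2}$, and $0$ on the other intervals. Interpolate linearly between consecutive intervals, and extend by constants at the two ends. Then $\|\varphi(y)\|_1\le1$ for all $y$. The expert $q$ is uniform on the $2N$ points, so $m(q)=0$. Writing $m=m(p)$, the regret payoff is $\|m\|_2^2-2\langle m,\varphi(y)\rangle$. The instance has size $\mathrm{poly}(N)$.

Let $\kappa=g_1(1)-g_2(0)$. Define the continuous function
$$g(u)=\begin{cases}g_1(2u),&u\le1/2,\\ g_2(2u-1)+\kappa,&u\ge1/2.\end{cases}$$
Let $h$ equal $-20Q^5$ outside the intervals and be a tent on each interval, with peak $h_s$ at $z^{s,1}$ and peak $-\kappa$ at $z^{s,2}$. Then $|g|\le3Q^5$, and the peaks have absolute value at most $2Q^5$.

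Define $\delta$ and negligible quantities as in A.4, and let $\lambda=1/\delta$. Nature maximizes
$$w(p,y)=\mathbb Eg(U)+h(y)-2\lambda\langle m,\varphi(y)\rangle$$
over the $2N$ points and the atoms of $p$. Call the maximum $v$.

The quantity $w(p,y)+\lambda\|m\|_2^2-\int g-\mathbb E_ph$ is a fixed linear functional of the three payoffs. It has norm $\mathrm{poly}(N)$ and a positive coefficient on regret. So within $\mathrm{poly}(N)$ rounds, some forecast satisfies
$$v+\lambda\|m\|_2^2-\int g-\mathbb E_ph\le\delta. \tag{12}$$

Inequality (12) gives $v\le6Q^5$. Considering the two copies of a site with the largest $|m_s|$ gives $v\ge2\lambda\|m\|_\infty-5Q^5$. Hence $2\lambda\|m\|_\infty\le11Q^5$, and both $\|m\|_\infty$ and $\lambda\|m\|_2^2$ are negligible.

By (12), $v-\mathbb E_pw\le\delta+\lambda\|m\|_2^2$ is negligible too. Outside the intervals we have $w\le-6Q^5\le v-1$, so the outside mass is negligible. The difference $p(V_{s,1})-p(V_{s,2})$ equals $m_s$ up to this outside mass, and is therefore negligible.

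Let $\nu$ be the probability vector proportional to $(p(V_{s,1}))_s$. Up to negligible errors, $V_{s,j}$ has mass $\nu_s/2$ and quantile interval $(I_j(s)+j-1)/2$.

Add the inequalities $w(p,z^{s,j})\le v$ for $j=1,2$. The terms $\pm\kappa$ and $\pm2\lambda m_s$ cancel, which gives (2) with value $2v$. Next, integrate $w-v$ against $p$ over $V_{s,1}\cup V_{s,2}$ and multiply by 2. The same terms cancel, which gives (3) with value $2v$. Both hold up to negligible errors. For large $C$, the vector $\nu$ is $Q^{-13}$-balanced, and Proposition 5.4 decodes it into a solution of the Pure-Circuit instance. ∎
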